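# Non-monotonic dependence on the coupling constant in the supersymmetric non-linear sigma model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the first order of the virial expansion of the unitary supersymmetric $\sigma$-model, every element of the coupling matrix lowers the moments $I_q$, $q>1$, of the eigenfunctions. We ask whether this monotonicity is exact. We prove it for any bond whose removal disconnects the lattice, and show that it fails for general non-negative coupling matrices. There are finite networks whose effective coupling approximates any prescribed finite sequence of positive values while the coupling constant increases through a narrow interval. As a result, $I_q$ can oscillate arbitrarily often and by arbitrarily large factors. On a suitably decorated binary tree, the eigenfunctions at the root alternate between localized and delocalized behaviour as many times as one wishes. Here the level broadening is removed before the thermodynamic limit is taken.

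## 1. Introduction

The supersymmetric non-linear $\sigma$-model [1] describes a collection of chaotic grains connected by tunnel junctions. We consider only the unitary symmetry class. On a lattice of $N$ sites the model has the weight

$$
e^{-S},\qquad S=\frac1t\sum_{x\ne y}U_{xy}\,\mathrm{Str}\,Q_xQ_y . \tag{1}
$$

We call a symmetric matrix $U_{xy}\ge0$ a *network* if its non-zero elements, the bonds, form a connected graph. Let $I_q(x)$ be the $q$th moment of the eigenfunction intensity at the site $x$, normalized to $\Gamma(q+1)$ for an isolated grain, and let $I_q=N^{-1}\sum_xI_q(x)$. For an arbitrary coupling matrix and $t\to\infty$, Ossipov [2] found

$$
I_q=\Gamma(q+1)\Big[1-\frac{\Gamma(q-1/2)}{\Gamma(q-1)}\frac1N\sum_{x,y}\sqrt{\frac{2U_{xy}}t}+O(t^{-1})\Big]. \tag{2}
$$

For $q>1$ every bond enters (2) with a negative sign. This agrees with the usual picture, in which tunnelling spreads the eigenfunctions and a single critical value of $t$ separates a metal from an insulator. It is natural to ask whether $I_q$ decreases with each $U_{xy}$, or at least increases with $t$, beyond the first order.

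There are reasons to expect so. The closest relative of (1) is the $H^{2|2}$ model [3], whose parallels with random operators were recently examined in [4]. For that model Poudevigne-Auboiron [5] proved the corresponding monotonicity on every graph, and deduced uniqueness of the transition. On the other hand, conductances that drop when a path is added have been reported for particular mesoscopic devices [6, 7]. Graphs with several transitions are also known for the hard-core and Widom–Rowlinson models [8]. We know of no result in either direction for the eigenfunctions of (1) on general graphs.

In this paper we answer the question. Monotonicity holds for bonds that do not belong to a loop.

**Theorem 1.** *Let $q>1$. If the removal of a bond disconnects the network, then every $I_q(x)$ is a strictly decreasing function of the coupling on that bond.*

Once loops are allowed, the dependence on $t$ can be prescribed at will at finitely many nearby points.

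**Theorem 2.** *Let $\gamma_1,\dots,\gamma_r$ be any positive numbers. There are finite networks $U^{(n)}$, each with two marked sites, with the following property. For each $j$, the weight (1) at $t=1+j/n$, integrated over the unmarked sites, converges as $n\to\infty$ to the single-bond weight $\exp(-\frac12\gamma_j\,\mathrm{Str}\,QQ')$.*

The convergence is in the Schwartz topology described in Section 2. We draw two consequences.

**Theorem 3.** *Let $q>1$, $\varepsilon>0$ and $y_1,\dots,y_r>0$. There are a finite network, values $t_1<\dots<t_r$ and a constant $C>0$ such that $|CI_q(t_j)-y_j|<\varepsilon$ for all $j$.*

**Theorem 4.** *For every subset $\mathcal J\subset\{1,\dots,r\}$ there are a finite two-terminal network and values $t_1<\dots<t_r$ with the following property. Replace each bond of the binary tree of depth $D$ by this network. Then, for every $q>1$, the limit $\lim_{D\to\infty}I_q(\mathrm{root})$ is positive at $t_j$ if $j\in\mathcal J$, and zero otherwise.*

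Section 2 represents the eigenfunctions by a positive random field and proves Theorem 1. In Section 3 we find a bond whose effect has the opposite sign to (2). The effect is small, and in Section 4 we amplify it to obtain Theorem 2. Amplification by series and parallel connection goes back to Moore and Shannon [9]. Section 5 proves Theorems 3 and 4. Two calculations are left to the appendices.

## 2. Moments of the eigenfunctions

### 2.1 Kernels

We use Efetov's parametrization in the notation of Appendix A of [2]. The measure $dQ$ is the invariant one and includes the anomalous term. Thus a rapidly decreasing function that is invariant under the stabilizer $U(1|1)\times U(1|1)$ of $\Lambda$ integrates to its value at $\Lambda$ [1].

A pair $Q,Q'$ has relative radial coordinates $\lambda_B\ge1$ and $|\lambda_F|\le1$. We write

$$
\Delta=\tfrac12\mathrm{Str}\,QQ'=\lambda_B-\lambda_F ,
$$

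so that a bond has the weight $e^{-\gamma\Delta}$ with $\gamma=4U_{xy}/t$.

By a *kernel* we mean a smooth invariant function $k(Q,Q')=k(\lambda_B,\lambda_F)$ such that $k(Q,Q)=1$ and all derivatives of $k(\Lambda,Q)$ decay faster than any power of $\lambda_B$. Kernels carry the corresponding Schwartz topology.

Put a kernel on each bond of a finite connected graph and fix one $Q$. Apply the inequality $\lambda_B(Q,Q'')\le2\lambda_B(Q,Q')\lambda_B(Q',Q'')$ along a spanning tree. It shows that the product of the kernels decays rapidly, with all its derivatives. Its integrals against functions with polynomially bounded derivatives therefore converge and depend continuously on the kernels. In particular, integration over all sites except two terminals gives a new kernel, and this operation is continuous.

### 2.2 The field of intensities

Let $\langle\cdots\rangle_o$ denote the integral with the weight (1) and with $Q_o=\Lambda$ fixed. The moments of the eigenfunctions are given by [10, 11]

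$$
I_q(o)=q(q-1)\int_0^\infty dz\,z^{q-2}Y_o(z),\qquad
Y_o(z)=\lim_{\eta\to0}\int\prod_{x\neq o}dQ_x\,e^{-S-\eta\sum_x\mathrm{Str}\Lambda Q_x}, \tag{3}
$$

where $z=2\eta\lambda_B(Q_o)$ is kept fixed. This is the form used in [2], and we take it as the definition for all real $q>1$.

Choose one of the nilpotent matrices that appear in the strong coupling limit of [2]:

$$
\hat Q=\chi\chi^\dagger\Lambda,\qquad \chi=(1,0,1,0)^T,\qquad \ell(Q)=\tfrac12\mathrm{Str}\,\hat QQ .
$$

In Appendix A we show that there are positive random variables $w_x$, with $w_o=1$, such that

$$
\langle f(\ell(Q_1),\dots,\ell(Q_N))\rangle_o=\mathbb E_o\,f(w_1,\dots,w_N). \tag{4}
$$

This holds for all smooth $f$ whose derivatives are bounded by polynomials in the $w_x^{\pm1}$.

In (3), write $Q_o=T\Lambda T^{-1}$ and rotate all the variables by $T$. We may choose $T$ so that $\eta T^{-1}\Lambda T\to z\hat Q/2$. Dominated convergence gives $Y_o(z)=\mathbb E_oe^{-z\Omega}$ with $\Omega=\sum_xw_x$, and hence

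$$
I_q(o)=\Gamma(q+1)\,\mathbb E_o\,\Omega^{1-q}. \tag{5}
$$

The field $w$ has a *factorization property*, familiar from the solutions on trees [1, 12]. Suppose that a subnetwork $B$ meets the rest, which contains $o$, only at the site $y$. Then:

- the variables of the rest have the same law as in the absence of $B$;
- the ratios $(w_x/w_y)_{x\in B}$ are independent of them, and have the law of the field on $B$ rooted at $y$.

To see this, write $Q_y=T\Lambda T^{-1}$. The vector $T^{-1}\chi$ is null for the form $\Lambda$, and its retarded and advanced parts both have squared norm $\ell(Q_y)$. Hence $T^{-1}\hat QT=\ell(Q_y)K\hat QK^{-1}$ for some $K$ in the stabilizer of $\Lambda$. Rotate the variables of $B$ by $TK$. This replaces $Q_y$ by $\Lambda$ and $\ell(Q_x)$ by $\ell(Q_y)\ell(Q_x)$, which proves both statements.

### 2.3 A bond that does not belong to a loop

In Appendix B we derive, for any kernel $k$,

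$$
\int dQ\,k(\Lambda,Q)f(\ell(Q))=f(1)+\frac12\int d\lambda_Bd\lambda_F\,\frac k\Delta\int_0^{2\pi}\frac{d\phi_B}{2\pi}\,\ell_0f''(\ell_0), \tag{6}
$$

where $\ell_0=\lambda_B-\sqrt{\lambda_B^2-1}\cos\phi_B$. In particular $\mathbb E_ow_x=1$.

Suppose that a bond disconnects the network. Factorization at its two ends gives $\Omega=A+wB$. Here $w$ has the law (6) with $k=e^{-\gamma\Delta}$. The positive pair $(A,B)$ is independent of $w$, and its law does not involve $\gamma$. The function $f(w)=(A+wB)^{1-q}$ has $f''>0$, so (6) is strictly decreasing in $\gamma$. This proves Theorem 1.

We shall mostly use (6) with $f(w)=\sqrt w$, and we denote its value by $h(k)$. Put $\tilde k=(1-k)/\Delta$. Laplace's integral for the Legendre function, together with $\int d\lambda_Bd\lambda_F\,P_{-1/2}(\lambda_B)/\Delta=8$, gives

$$
h(k)=\frac18\int d\lambda_Bd\lambda_F\,\tilde k\,P_{-1/2}(\lambda_B). \tag{7}
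$$

For a single bond, $h$ has a positive derivative in $\gamma$ and increases from $0$ to $1$. By factorization, $h$ is multiplicative when networks are connected in series.

## 3. A bond that enhances localization

Take a network with terminals $o$ and $a$, and define

$$
\Theta=\Delta\,P_{-1/2}(\lambda_B).
$$

In Section 4, bundles of chains will produce links with the weight $e^{-\kappa\Theta}$. In this section we find a network, a value of $t$ and two sites $u,v$ such that

$$
\big\langle\Theta(Q_o,Q_a)\sqrt{\ell(Q_a)}\big\rangle_o<0,\qquad
\big\langle\Theta(Q_u,Q_v)\sqrt{\ell(Q_a)}\big\rangle_o>0 . \tag{8}
$$

Thus a weak link between $o$ and $a$ raises $h$, while a weak link between $u$ and $v$ lowers it.

### 3.1 Two-loop expansion

Regard $c_e=8U_e$ as the conductance of the bond $e$. Let $\Pi$ be the Green function of this resistor network grounded at $o$, and put $\phi_x=\Pi_{xa}$ and $R=\Pi_{aa}$. For $e=(x,y)$ we write $\nabla_e\phi=\phi_y-\phi_x$ and $\Pi_{ez}=\Pi_{ze}=\Pi_{yz}-\Pi_{xz}$.

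The numerical part of $S$ has a unique non-degenerate minimum at $Q_x\equiv\Lambda$ and grows at infinity. For a fixed network, Laplace's method therefore gives an asymptotic series as $t\to0$. Its coefficients can be computed in any formal coordinates. It can be differentiated in the $c_e$, since the derivatives are integrals of the same type.

We use the Dyson–Maleev coordinates [13], in which the measure is flat:

$$
Q=\begin{pmatrix}1+2b\bar b&-2b(1+\bar bb)\\ 2\bar b&-1-2\bar bb\end{pmatrix},\qquad
\ell=1+(b\bar b+\bar bb-b-\bar b-b\bar bb)_{BB}.
$$

The projector $(1-Q)/2$ is the product of the column with blocks $b,1$ and the row with blocks $-\bar b,\,1+\bar bb$. Multiplying two such projectors shows that the radial coordinates of $Q_x,Q_y$ are the eigenvalues of $1+2D_e$, where

$$
D_e=\nabla_e\bar b\,\nabla_eb-\bar b_x\,\nabla_eb\;\bar b_y\,\nabla_eb,\qquad S=\frac1t\sum_ec_e\,\mathrm{Str}D_e. \tag{9}
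$$

The Gaussian contraction rules are

$$
\langle\mathrm{Str}(Ab_x)\,\mathrm{Str}(B\bar b_y)\rangle=t\Pi_{xy}\,\mathrm{Str}AB,\qquad
\langle\mathrm{Str}(Ab_xB\bar b_y)\rangle=t\Pi_{xy}\,\mathrm{Str}A\,\mathrm{Str}B .
$$

A closed index loop gives $\mathrm{Str}\,1=0$, so vacuum diagrams vanish. In the quartic vertex of (9) each $b$ is cyclically adjacent to each $\bar b$. Every self-contraction of a vertex therefore vanishes too.

A diagram for $\langle f(\ell(Q_a))\rangle_o$ with $V$ vertices and $E$ legs coming from $f$ has order $t^{V+E/2}$. Up to order $t^3$ there are three cases.

- For $V=0$ the diagram depends only on $R$.
- For $V=1$ all four legs end at $a$. The diagram is proportional to $X=\sum_ec_e(\nabla_e\phi)^2\phi_x\phi_y$.
- For $V=2$ the vertices share three lines, and each sends one line to $a$.

In the last case the terms $f'(1)(b\bar b+\bar bb)_{BB}$ close an index loop, so only $f''(1)b_{BB}\bar b_{BB}$ contributes. Contracting its legs with vertices on the bonds $e=(x,y)$ and $g=(x',y')$ leaves

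$$
c_ec_g\,\nabla_e\phi\;\big(\bar b_x\nabla_eb\,\bar b_y+\bar b_y\nabla_eb\,\bar b_x\big)_{BB}\,
\big(\nabla_gb\,(\phi_{x'}\bar b_{y'}+\phi_{y'}\bar b_{x'})\nabla_gb\big)_{BB}.
$$

There are two ways to join the three lines. The planar one contains an index loop. The other forces all indices to be bosonic and has weight one. We obtain

$$
\langle f(\ell(Q_a))\rangle_o=\Phi_f(t,R,X)+t^3f''(1)\Sigma+O(t^4), \tag{10}
$$

where $\Phi_f=f(1)+tRf''(1)+\dots$ is a polynomial and

$$
\Sigma=2\sum_{e,g}c_ec_g\,\nabla_e\phi\;\Pi_{xg}\Pi_{yg}\,\big(\phi_{x'}\Pi_{ey'}+\phi_{y'}\Pi_{ex'}\big). \tag{11}
$$

This is a lattice version of the two-loop correction in the unitary class [14].

An insertion of $\Delta_e$ acts on (10) as $-2t\,\partial/\partial c_e$. Suppose that $\phi_u=\phi_v$, so that the bond $(u,v)$ is a balanced Wheatstone bridge. Then $\phi$, $R$ and $X$ do not depend on its conductance $W$, and

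$$
\langle\Delta(Q_u,Q_v)f(\ell(Q_a))\rangle_o=-2t^4f''(1)\,\partial_W\Sigma+O(t^5). \tag{12}
$$

The same formula holds with $\Theta$ in place of $\Delta$. Indeed, $\Theta-\Delta$ is an invariant power series in $D_{uv}$ that starts at second order. A diagram in which it has $L\ge4$ legs is of order $t^{V+(E+L)/2}$. The insertion must be connected to $a$, so up to order $t^4$ there are two cases.

- $V=0$. All $b$ legs of the insertion have the form $\nabla_{uv}b$, whose contraction with $\bar b_a$ is zero. They must all be self-contracted, which disconnects the insertion.
- $V=1$, $L=4$, $E=2$. All legs of the insertion are gradients, so none ends at $a$. Two are self-contracted, leaving a multiple of $\mathrm{Str}\,\nabla\bar b\,\nabla b$. Joining this to the vertex has the index structure of a self-contraction, and gives zero.

For the pair $(o,a)$, the same power counting shows that $\Theta-\Delta$ contributes $O(t^3)$. Also $\partial R/\partial c_{oa}=-R^2$. For $f=\sqrt w$ the two quantities in (8) are therefore

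$$
-\tfrac12R^2t^2+O(t^3)\qquad\text{and}\qquad\tfrac12t^4\,\partial_W\Sigma+O(t^5). \tag{13}
$$

It remains to find a balanced bridge with $\partial_W\Sigma>0$.

### 3.2 The network

We assign to each site a point $(\zeta_1,\zeta_2)$ of the plane. The *frame* has eight sites:

$$
o=(-4,0),\quad a=(4,0),\quad u=(0,4),\quad v=(0,-4),\quad(\pm2,\pm2).
$$

Neighbours along the perimeter of this diamond are joined by unit conductances. The bridge $(u,v)$ has conductance $W$, which we set to $1/2$ after differentiating.

To the frame we attach $M$ identical *squares*, each with its own four sites $(\pm1,\pm1)$. The sides of a square have conductance $\delta$. Its site $(\zeta_1,\zeta_2)$ is joined to $(2\zeta_1,2\zeta_2)$ with conductance $3\delta/2$, and to each of $(4\zeta_1,0)$ and $(0,4\zeta_2)$ with conductance $\delta/4$. These values ensure that, at each site $x$ of a square,

$$
\sum_yc_{xy}\nabla_{xy}\zeta_1=\sum_yc_{xy}\nabla_{xy}\zeta_2=\sum_yc_{xy}\nabla_{xy}\zeta_1\,\nabla_{xy}\zeta_2=0 . \tag{14}
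$$

At $(1,1)$, for example, these identities read $-2+\frac32+\frac34-\frac14=0$ and $\frac32-\frac34-\frac34=0$.

The bridge is balanced by the symmetry $\zeta_2\to-\zeta_2$. We have $\partial_W\Pi_{xy}=-\psi_x\psi_y$, where $\psi_x=\Pi_{xu}-\Pi_{xv}$. Now let $\delta\to0$ at fixed $M$. Ohm's law on the frame and (14) give

$$
\phi\to1+\zeta_1/4,\qquad\psi\to\zeta_2/8 .
$$

For two sites of the same square, $\Pi=\delta^{-1}G+O(1)$, where

$$
G=(4-F_1-F_2)^{-1}
$$

and $F_i$ is the $4\times4$ matrix that reverses $\zeta_i$. All other elements of $\Pi$ stay bounded, and we extend $G$ by zero to the frame.

The only terms of $\partial_W\Sigma$ that survive the limit have $e$ and $g$ both in the frame, or both incident to the same square. The first kind gives a constant $C_0$ independent of $M$.

Consider one square. If the derivative acts on the last factor in (11), the summand contains $\nabla_e\phi\,\nabla_e\psi\,G_{xg}G_{yg}$. This vanishes for a side of the square because $\nabla_e\phi\,\nabla_e\psi=0$. It vanishes for the other bonds because one of their ends is on the frame.

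If the derivative acts on $\Pi_{xg}\Pi_{yg}$, the result is $-2\,\mathrm{Tr}\,\mathcal AG\mathcal BG$. Here $\mathcal A$ is the matrix of the bilinear form

$$
\mathcal A(\alpha,\beta)=\sum_e\frac{c_e}\delta\,\nabla_e\phi\,(\psi_x\alpha_y+\psi_y\alpha_x)\,\nabla_e\beta
$$

on functions supported on the square, and $\mathcal B$ is obtained by exchanging $\phi$ and $\psi$. The diagonal elements of both matrices vanish by (14). For neighbouring sites $\mathcal A_{xy}=(\phi_y-\phi_x)\psi_y$. Treating $\zeta_i$ as diagonal matrices, we find

$$
\mathcal A=\tfrac1{16}F_1\zeta_1\zeta_2,\qquad\mathcal B=\tfrac14F_2\zeta_2+\tfrac1{16}F_2\zeta_1\zeta_2 .
$$

The contribution of the first term of $\mathcal B$ changes sign under conjugation by $F_1$, so it is zero. Since $\zeta_1\zeta_2$ anticommutes with $F_1$ and $F_2$, the second term gives

$$
\mathrm{Tr}\,\mathcal AG\mathcal BG=-\frac1{256}\,\mathrm{Tr}\,\frac{F_1F_2}{16-(F_1+F_2)^2}=-\frac1{256}\Big(\frac2{12}-\frac2{16}\Big)=-\frac1{6144}.
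$$

Therefore

$$
\lim_{\delta\to0}\partial_W\Sigma=C_0+\frac M{3072}. \tag{15}
$$

We choose first $M$ large, then $\delta$ small, and finally $t$ small. By (13), both inequalities (8) then hold. From now on $\mathcal N$ denotes this network with its bond strengths $\gamma_e$ frozen at the chosen values.

## 4. Networks with a prescribed effective coupling

Fix $r$ and put $t_j=1+j/n$. We call a list of kernels $(k_1,\dots,k_r)$ *attainable* if there are two-terminal networks $U^{(n)}$ whose kernels at $t_j$ converge to $k_j$ for every $j$. Three rules follow from Section 2.1 and a diagonal argument.

1. The constant list $k_j=e^{-\gamma\Delta}$ is attainable, because $t_j\to1$.
2. Placing attainable lists on the bonds of a finite connected two-terminal graph gives an attainable list. This includes series connection, and parallel connection, which multiplies kernels.
3. A limit of attainable lists is attainable.

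### 4.1 Bundles of long chains

Define

$$
\xi=\exp\big[-2\,\partial_\gamma\ln h(e^{-\gamma\Delta})\big|_{\gamma=1}\big]\in(0,1).
$$

We prove a fourth rule. For every $\kappa>0$ and every integer $p\ge1$,

$$
(k_j)\ \text{attainable}\quad\Longrightarrow\quad\big(\exp[-\kappa\,\xi^{pj}h(k_j)\,\Theta]\big)\ \text{attainable}. \tag{16}
$$

We need the known result of integrating across one bond ([10]; see also Appendix B of [2]). For a radial function $Y$,

$$
\int dQ'\,e^{-\gamma\Delta(Q,Q')}Y(Q')=e^{-\gamma\Delta}\,Y(\Lambda)+\Delta\,\mathcal L_\gamma[Y/\Delta]. \tag{17}
$$

Here $\mathcal L_\gamma$ is the ordinary convolution on $H^2\times S^2$, with measure $d\lambda_Bd\lambda_Fd\phi_Bd\phi_F/4\pi^2$, with the non-negative function

$$
L_\gamma=\tfrac12\gamma^2(\lambda_B+\lambda_F)e^{-\gamma\Delta}.
$$

The Bessel functions in [2] result from its two angular integrals. Subtracting (17) from the same identity for $Y=1$, we see that a bond added in series replaces $\tilde k$ by $\mathcal L_\gamma\tilde k$.

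As in the theory of disordered wires [15], we diagonalize this operation using $\varphi_{\nu l}=P_{-1/2+i\nu}(\lambda_B)P_l(\lambda_F)$. The classical Mehler–Fock and Legendre expansions read

$$
\hat g(\nu,l)=\int d\lambda_Bd\lambda_F\,g\,\varphi_{\nu l},\qquad
g=\int d\mu\,\hat g\,\varphi_{\nu l},\qquad
\int d\mu=\sum_{l\ge0}(l+\tfrac12)\int_0^\infty d\nu\,\nu\tanh\pi\nu .
$$

We have $|\varphi_{\nu l}|\le\varphi_{00}$. Each derivative of $\varphi_{\nu l}$ in $\lambda_B,\lambda_F$ is bounded uniformly by a polynomial in $\nu$ and $l$.

The eigenvalue $\hat L_\gamma(\nu,l)$ decreases rapidly in $\nu$ and $l$, uniformly for $\gamma$ near $1$. Since $L_\gamma>0$ almost everywhere, its modulus has a strict maximum at $(0,0)$. Equation (7) and the multiplicativity of $h$ identify this maximum as $h(e^{-\gamma\Delta})<1$.

Let $U^{(n)}$ have kernels $k_j^{(n)}\to k_j$. Attach in series $2pn$ bonds with $U=1/4$, and call the resulting kernels $K_j^{(n)}$. Then

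$$
\tilde K^{(n)}_j=\int d\mu\,\big(\hat L_{1/t_j}\big)^{2pn}\,g_j^{(n)}\,\varphi_{\nu l}, \tag{18}
$$

where $g_j^{(n)}$ is the transform of $\tilde k_j^{(n)}$. These transforms converge uniformly to a bounded continuous function, whose value at $(0,0)$ is $8h(k_j)$ by (7).

Put $\epsilon_n=8\int d\mu\,\hat L_1^{2pn}$, which tends to zero. The part of (18) outside any neighbourhood of $(0,0)$ is exponentially small compared with $\epsilon_n$. This remains true with a polynomial in $\nu,l$ inserted. Inside a small neighbourhood, $(\hat L_{1/t_j}/\hat L_1)^{2pn}$ converges uniformly to a continuous function equal to $\xi^{pj}$ at $(0,0)$. Consequently

$$
\epsilon_n^{-1}\tilde K_j^{(n)}\to\xi^{pj}h(k_j)P_{-1/2}(\lambda_B),\qquad
\big|\epsilon_n^{-1}\tilde K_j^{(n)}\big|\le CP_{-1/2}(\lambda_B). \tag{19}
$$

The convergence is locally uniform with all derivatives, and each derivative is bounded uniformly in $n$.

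These radial estimates control the functions on the supermanifold. Indeed, if $Q_{RR}$ has diagonal elements $s,s'$ and off-diagonal elements $\theta,\theta'$, then

$$
\Delta\,g(\lambda_B,\lambda_F)=(s-s')g(s,s')+\theta\theta'(\partial_1+\partial_2)g(s,s').
$$

Now connect $\lfloor\kappa/\epsilon_n\rfloor$ copies in parallel, together with one direct bond with $U=\gamma_0/4$. The kernel is

$$
e^{-\gamma_0\Delta/t_j}\big(1-\Delta\tilde K_j^{(n)}\big)^{\lfloor\kappa/\epsilon_n\rfloor}.
$$

By (19), each derivative of the second factor is at most a power of $\lambda_B$ times $e^{C\kappa\Theta}$. Since $\Theta$ grows like $\lambda_B^{1/2}\ln\lambda_B$, the first factor dominates. The kernel thus converges in the Schwartz topology to $\exp[-\gamma_0\Delta-\kappa\xi^{pj}h(k_j)\Theta]$. Letting $\gamma_0\to0$ and using rule 3 proves (16).

### 4.2 Arbitrary sequences

Apply (16) to a constant list and connect the results in parallel. This shows that $(e^{-\kappa_j\Theta})$ is attainable whenever $\kappa_j$ is a combination of $\xi^j,\xi^{2j},\dots,\xi^{rj}$ with positive coefficients. All such sequences decrease with $j$. The network $\mathcal N$ lets us subtract them.

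Let $\beta_1,\dots,\beta_r$ be arbitrary real numbers. The Vandermonde matrix $(\xi^{pj})$ is invertible. We can therefore write $\beta_j=\beta_j^+-\beta_j^-$, where both $\beta^\pm$ are combinations with positive coefficients.

Let $h_0>0$ be the value of $h$ for $\mathcal N$. Write the two quantities in (8) as $-h_0A_+$ and $h_0A_-$, so that $A_\pm>0$. For an integer $m$, add to $\mathcal N$ the links

$$
\exp\Big[-\frac{\beta_j^+}{mA_+}\Theta(Q_o,Q_a)\Big],\qquad\exp\Big[-\frac{\beta_j^-}{mA_-}\Theta(Q_u,Q_v)\Big].
$$

The resulting list is attainable and has $h=h_0[1+\beta_j/m+O(m^{-2})]$. Connecting $m$ copies in series gives an attainable list with

$$
h=h_0^m\,e^{\beta_j}\,[1+O(m^{-1})].
$$

Apply (16) to this list with $p=1$ and $\kappa=h_0^{-m}$, and then let $m\to\infty$. We find that $(\exp[-\xi^je^{\beta_j}\Theta])$ is attainable. Since the $\beta_j$ were arbitrary, $(e^{-\kappa_j\Theta})$ is attainable for *all* positive $\kappa_1,\dots,\kappa_r$.

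Finally, we use these links as switches. By (17), the kernel $k=e^{-\kappa\Theta}$ in series with a bond $\gamma$ gives

$$
e^{-\gamma\Delta}+\Delta\,\mathcal L_\gamma[k/\Delta]=1-\Delta\,\mathcal L_\gamma\tilde k .
$$

As $\kappa\to\infty$, $k/\Delta\to0$ in $L^1$, so this tends to $e^{-\gamma\Delta}$. As $\kappa\to0$, it tends to $1$, because $0\le\tilde k\le\kappa$. In both cases each derivative of the error is $o(1)$ times a power of $\lambda_B$. After a bond $\gamma_0$ is added in parallel, the convergence holds in the Schwartz topology.

Send $\kappa_i\to\infty$ and all other $\kappa_j\to0$. We obtain a single-bond weight whose strength is $\gamma_0+\gamma$ for $j=i$ and $\gamma_0$ otherwise. Choose $\gamma_0<\min_j\gamma_j/r$ and $\gamma=\gamma_i-r\gamma_0$. Connecting these lists in parallel for $i=1,\dots,r$ gives $(e^{-\gamma_j\Delta})$. This proves Theorem 2.

## 5. Oscillating moments and re-entrant localization

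### 5.1 Finite lattices

For a chain of $L$ sites with bond strength $\gamma$, put

$$
J_L(\gamma)=\frac1L\sum_{y=1}^L\mathbb E_y\Big(\sum_{x=1}^Lw_x\Big)^{1-q}.
$$

By (6) and (7), the ratio $w$ across a bond tends in probability to $0$ as $\gamma\to0$, and to $1$ as $\gamma\to\infty$. The continuous function $J_L$ therefore takes every value in $(L^{1-q},1)$. For large $L$ we can choose $\gamma_j$ so that $J_L(\gamma_j)$ is proportional to $y_j$.

Replace each bond of the chain by the network $U^{(n)}$ of Theorem 2. The new sites also carry part of the eigenfunctions. To make their share negligible, attach $H$ pendant sites to each of the $L$ original ones, by bonds with $U=1/4$. We let $H\to\infty$ at fixed $n$.

If the root is a pendant site attached to $y$, factorization gives $\Omega=1+w\Omega'$. Here $w$ is a single-bond variable independent of $\Omega'$. By the law of large numbers, $\Omega'/H\to\sum_{x=1}^Lw_x$, where this field is rooted at $y$.

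Moreover, $\Omega'$ is at least a sum of $H-1$ independent copies of $w$. Jensen's inequality then bounds all negative moments of $\Omega'/H$ uniformly, so we may pass to the limit in (5). The same bound shows that each non-pendant root has $I_q(x)=O(H^{1-q})$. Such roots form a vanishing fraction of all sites. Hence

$$
\lim_{n\to\infty}\lim_{H\to\infty}H^{q-1}I_q(t_j)=\Gamma(q+1)\;\mathbb E\,w^{1-q}\big|_{\gamma=1}\;J_L(\gamma_j).
$$

This proves Theorem 3. By continuity, the zero off-diagonal elements of the coupling matrix can be replaced by small positive numbers.

### 5.2 The decorated tree

Replace each bond of the binary tree by the same two-terminal network. Let $w$ be the ratio of the intensities at its lower and upper terminals. By factorization, different copies contribute independent ratios, and $\Omega$ increases with the depth to a limit $\Omega_\infty$. By (5), the limit of $I_q(\mathrm{root})$ is positive exactly when $\mathbb P(\Omega_\infty<\infty)>0$.

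Suppose that $\mathbb E\sqrt w<1/2$. The total intensity in one copy, relative to its upper terminal, has finite mean. Subadditivity of the square root gives

$$
\mathbb E\sqrt{\Omega_\infty}\le C\sum_{D\ge0}\big(2\,\mathbb E\sqrt w\big)^D<\infty ,
$$

so the limit of $I_q(\mathrm{root})$ is positive.

Suppose instead that $\mathbb E(w-1)^2<10^{-3}$. Then $\mathbb P(w\ge0.9)\ge0.9$. The bonds with $w\ge0.9$ form a Galton–Watson tree with mean offspring at least $1.8$. With positive probability, its generation $D$ has at least $c\,(1.8)^D$ members for all $D$. On this event $\Omega_\infty\ge c\,(1.62)^D$ for all $D$, so $\Omega_\infty=\infty$.

The sum $\Omega_\infty$ is finite exactly when it is finite in both principal subtrees. Thus $\mathbb P(\Omega_\infty<\infty)$ equals its own square. Being less than one, it is zero, and $I_q(\mathrm{root})\to0$.

A single bond satisfies the first condition for small $\gamma$ and the second for large $\gamma$. Both conditions are open in the Schwartz topology. Apply Theorem 2 with $\gamma_j$ small for $j\in\mathcal J$ and large otherwise, and take $n$ large. This proves Theorem 4.

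## 6. Conclusions

The sign in the first-order formula (2) reflects an exact inequality for bonds outside loops, and hence for all trees. No such inequality holds for general coupling matrices, even when all bonds are scaled by a common factor. A proof that (1) has a unique transition on a given lattice must therefore use properties of that lattice, in contrast to the $H^{2|2}$ model.

The negative trace leading to (15) comes from paths that wind around a square. We interpret it as a mesoscopic Hall-like voltage that is short-circuited by the bridge, although the proof does not use this picture. A classical counterpart is the failure of Rayleigh monotonicity in non-reversible networks [16].

Our networks are large and inhomogeneous, and the oscillations occur in a narrow interval of $t$. The results do not decide monotonicity for the cubic lattice or for the power-law couplings of [2]. We also do not know whether there is a universal factor such that decreasing $t$ by that factor can never turn a metal into an insulator.

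## Appendix A. Positivity of the field of intensities

We use the colour–flavour transformation [17]. For each $x\ne o$, let $V_x$ be an independent Haar unitary matrix of large size $n_x$, and put $V=\bigoplus_xV_x$. In the retarded–advanced representation define

$$
\mathcal V=\begin{pmatrix}V&0\\0&V^\dagger\end{pmatrix},\qquad
\mathcal Z=\begin{pmatrix}0&Z\\\tilde Z&0\end{pmatrix},\qquad Q=\Lambda\frac{1-\mathcal Z}{1+\mathcal Z},
$$

where $Z$ acts as $Z_x$ on each of the $n_x$ channels of the site $x$. The transformation states that

$$
\mathbb E\,e^{\bar\Psi\mathcal V\Psi}=\int DQ\;\mathrm{Sdet}(1+\mathcal Z)\,e^{\bar\Psi\mathcal Z\Psi}.
$$

Let $\mathcal M$ be a numerical matrix that does not mix bosons with fermions and satisfies $\mathrm{Im}\,\Lambda\mathcal M>0$. Then $\mathcal R=(\mathcal M+i\Lambda)^{-1}(\mathcal M-i\Lambda)$ is a strict contraction. Replace $\bar\Psi$ by $-\bar\Psi\mathcal R$ and integrate against $e^{-\bar\Psi\Psi}$. Use

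$$
\mathcal M+iQ=(\mathcal M+i\Lambda)(1+\mathcal R\mathcal Z)(1+\mathcal Z)^{-1}
$$

and the same identity with $\mathcal V$ in place of $\mathcal Z$. The result is

$$
\mathbb E\,\mathrm{Sdet}^{-1}(\mathcal M+\mathcal H)=\int DQ\;\mathrm{Sdet}^{-1}(\mathcal M+iQ),\qquad \mathcal H=i\,\frac{1-V}{1+V}=\mathcal H^\dagger. \tag{A.1}
$$

Take $\mathcal M=\mathcal T+i\Gamma\Lambda+\frac i2\mathcal S\hat Q$. Here $\mathcal T=\mathcal T^\dagger$, $\Gamma>0$ and $\mathcal S\ge0$ act on the channels. With $\mathcal G=(\mathcal H+\mathcal T+i\Gamma)^{-1}$, the left side of (A.1) is

$$
\mathbb E\,{\det}^{-1}(1+\mathcal S\,\mathcal G\Gamma\mathcal G^\dagger)=\mathbb E\,e^{-\varphi^\dagger\mathcal S\varphi}, \tag{A.2}
$$

where $\varphi$ is, given $\mathcal H$, a complex Gaussian vector with covariance $\mathcal G\Gamma\mathcal G^\dagger$.

We divide the channels into groups of $n$ as follows.

- For each bond $(x,y)$ not containing $o$, the matrix $\mathcal T$ pairs $n$ channels of $x$ with $n$ channels of $y$, with amplitude $\sqrt{\gamma_{xy}/2n}$.
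- Each site has $n$ absorbing channels, on which $\Gamma=(\gamma_{ox}+\eta)/2n$ with $\eta>0$.
- Each site has $n$ further channels, on which $\mathcal S=s_x/n$.

All other elements are zero, except that we add $\epsilon$ to $\Gamma$ and let $\epsilon\to0$. This limit is dominated for large $n$. Indeed, the bosonic block of $\Lambda(\mathcal M+iQ)$ has imaginary part at least $\Lambda Q$, which has determinant one and eigenvalues at least $1/(2\lambda_B)$. The Grassmann integrals therefore cost a fixed power of the $\lambda_B$, while the absorbing channels supply $\lambda_B^{-n}$ at every site.

The integrand in (A.1) becomes

$$
\prod_{(x,y)}\mathrm{Sdet}^{-n}\Big(1+\frac{\gamma_{xy}}{2n}Q_xQ_y\Big)\prod_x\mathrm{Sdet}^{-n}\Big(1+\frac{\gamma_{ox}+\eta}{2n}\Lambda Q_x\Big)\Big(1+\frac{s_x}n\ell(Q_x)\Big)^{-n}.
$$

We have

$$
\mathrm{Sdet}(1+\alpha QQ')=\frac{1+\alpha^2+2\alpha\lambda_B}{1+\alpha^2+2\alpha\lambda_F}.
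$$

So every factor has numerical part at most one, and each absorbing factor is at most $(1+c\Delta/n)^{-n}$. Derivatives cost powers of $\lambda_B$ uniformly in $n$. We may thus let $n\to\infty$. By Section 2.1 we may then let $\eta\to0$. The limit is $\langle\exp[-\sum_xs_x\ell(Q_x)]\rangle_o$.

By (A.2), this function is a pointwise limit of Laplace transforms of probability measures. It is continuous at $s=0$, so it is itself such a transform.

On the other hand, Grassmann integration expresses the left side of (4) as a finite sum of integrals of derivatives of $f$. The measures involved live on the open orthant and have all positive and negative moments, because $1/(2\lambda_B)\le\ell_0\le2\lambda_B$. By uniqueness of the Laplace transform, this distribution equals the probability measure just found. Testing against cut-off functions shows that the measure has no mass on the boundary and has all moments. This proves (4).

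## Appendix B. Integration over the angular variables

In the parametrization of [2], put $\alpha=\rho\rho^*$ and $\beta=-\sigma\sigma^*$. Multiplying out the blocks of $Q$ gives

$$
\ell(Q)=\ell_0+\tfrac12(\alpha+\beta)(\ell_0-\lambda_F)+\tfrac14\alpha\beta(\ell_0-\lambda_B)+\omega,
$$

where

$$
\omega=\tfrac i2\mu_F\big(e^{i\phi_F}\sigma\rho^*-e^{-i\phi_F}\rho\sigma^*\big),\qquad\omega^2=\tfrac12(1-\lambda_F^2)\,\alpha\beta .
$$

The Grassmann integral selects the coefficient of $\alpha\beta$ in $f(\ell)$. It equals

$$
\tfrac14(\ell_0^2-2\lambda_F\ell_0+1)f''(\ell_0)+\tfrac14(\ell_0-\lambda_B)f'(\ell_0)
=\tfrac12\Delta\,\ell_0f''(\ell_0)-\tfrac14\,\partial^2_{\phi_B}f(\ell_0).
$$

The last term integrates to zero over $\phi_B$. The measure supplies a factor $\Delta^{-2}$, and the anomalous term is $f(1)$. This proves (6).
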